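# Model-Free Reinforcement Learning with Skew-Symmetric Bilinear Utilities at the Minimax Rate in Every Episode

Claude

*Autonomous unpublished manuscript*

## Abstract

Skew-Symmetric Bilinear (SSB) utilities express preferences, including intransitive ones, that no reward function can represent. Gilbert *et al.* [2016] proved that a model-free agent can make its long-run outcome frequencies $\epsilon$-optimal for a known SSB utility, without giving a rate. We present a model-free algorithm for which the policy played in every episode $m$ has loss $\tilde O(\sqrt{N/m}+N^9/m)$, where $N$ is the number of state-action pairs. The realized outcome frequencies, exploration included, obey the same bound. The leading term is minimax optimal up to logarithmic factors, and involves neither the horizon nor the number of outcomes. The algorithm stores $\tilde O(N)$ numbers and needs only one noisy comparison of outcomes per episode.

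## 1 INTRODUCTION

A decision maker can often compare two outcomes without being able to give each a numerical reward. SSB utility theory [Fishburn, 1984] takes such comparisons as primitive. It covers expected utility as well as the probability of obtaining the better outcome, whose optimal solutions are called von Neumann winners [Dudík *et al.*, 2015]. In a Markov decision process (MDP), an SSB-optimal policy is an equilibrium of a symmetric zero-sum game between policies [Gilbert *et al.*, 2015]. The *loss* of a policy is the margin by which a best response beats it.

Gilbert *et al.* [2016] introduced SSB Q-learning for episodic MDPs with unknown transitions. Their main result (Theorems 2 and 3) is that the realized frequencies of the final states are asymptotically $\epsilon$-optimal, where $\epsilon$ is set by the exploration rate. It requires the utility to be known, and it gives neither a rate nor a guarantee for individual episodes.

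Later work obtains rates through no-regret learning. Wang *et al.* [2023] reduce preferences over final states to adversarial MDPs; see also Swamy *et al.* [2024]. With horizon $H$ and $N$ state-action pairs in total, the minimax regret of adversarial MDPs over $m$ episodes is now known to be $\tilde\Theta(H\sqrt{Nm})$, up to lower-order terms [Li and Tsuchiya, 2026; M. Zhang, 2026]. These two algorithms estimate the transitions, while Levy *et al.* [2026] give a model-free one. Used as a black box, this route gives at best a loss of order $H\sqrt{N/m}$, and only for the average of the policies played. Colaço Carr *et al.* [2026] also bound the loss of an averaged policy, assuming exact policy evaluation.

Guarantees for every episode were studied for scalar rewards by Liu *et al.* [2024]. In matrix games with bandit feedback and observed actions, Hait *et al.* [2026] obtained the rate $m^{-1/2}$, and Y. Zhang [2026] the optimal rate $\sqrt{d/m}$ for $d$ pure strategies. In our game, $d$ is exponential in the number of states.

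Our main result, Theorem 2, gives loss $\tilde O(\sqrt{N/m}+N^9/m)$ in every episode, with $\tilde O(N)$ memory and no simulator or coverage assumption. It removes the factor $H$ from the leading term above, and it applies to the policy being played as well as to the average. We know of no earlier every-episode guarantee with this leading term for SSB MDPs, even with unrestricted memory.

Several ingredients are borrowed. Playing a running average of auxiliary iterates is due to Cai *et al.* [2025]. Combining it with exponential weights, corrected so as to absorb their own variance, is due to Y. Zhang [2026]. Importance ratios serve as primal variables in off-policy learning [Nachum *et al.*, 2019; Gabbianelli *et al.*, 2023]. We treat rare states as in R-max [Brafman and Tennenholtz, 2002] and change policy by a doubling rule [Jaksch *et al.*, 2010]. The new step is to enforce flow conservation without a model, using the potentials of a sparse electrical network whose effective resistances supply the correction. The error is then measured by the total variance of a value function along an episode, which is bounded whatever the horizon.

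Section 2 describes the model. Section 3 presents and analyzes the algorithm, and Section 4 shows that its rate is optimal.

## 2 SSB MARKOV DECISION PROCESSES

We use the model of Gilbert *et al.* [2016]. It has a finite set $\mathcal S$ of nonfinal states, a finite set $\mathcal F$ of final states, finite action sets $\mathcal A_s$, an initial state $s_0\in\mathcal S$ and a transition function $\mathcal P$. A *pair* is a couple $j=(s,a)$ with $s\in\mathcal S$ and $a\in\mathcal A_s$. There are $N\ge|\mathcal S|$ pairs.

An episode runs from $s_0$ to a final state, and its length is bounded by a constant. Hence *no state is visited twice in an episode*, since otherwise the uniformly random policy could repeat a cycle arbitrarily often. Unreachable states play no role and are ignored in the proofs.

### 2.1 COMPARING POLICIES

Preferences are given by $\varphi:\mathcal F^2\to[-1,1]$ with $\varphi(f,f')=-\varphi(f',f)$, extended bilinearly to vectors indexed by $\mathcal F$. A policy, possibly mixed or history-dependent, is identified with its final state distribution. Thus $\pi$ is weakly preferred to $\pi'$ when $\varphi(\pi,\pi')\ge0$.

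### 2.2 THE GAME AND ITS LOSS

Let $\Pi_s$ be the set of stationary deterministic policies, so that $|\Pi_s|\le2^N$. Finding a best response is a standard MDP problem, so $\Pi_s$ always contains one. The loss of a distribution $\mathbf p$ is
$$L(\mathbf p)=\max_{q\in\Pi_s}\varphi(q,\mathbf p).$$
The function $L$ is convex. Every policy has $0\le L(\pi)\le1$, and $L(\pi)=0$ exactly when $\pi$ is SSB-optimal.

**Example 1.** *In the sequential Gardner dice problem of Gilbert et al. [2016], the three dice satisfy $\varphi(A,B)=7/18$ and $\varphi(B,C)=\varphi(C,A)=1/6$. Every deterministic policy, including the greedy policy of SSB Q-learning at any time, therefore has loss at least $1/6$. Mixing the optimal policy with uniform exploration at rate $\epsilon$ gives loss $\epsilon/18$.*

## 3 SOLVING THE GAME

### 3.1 LEARNING SETTING

The agent knows $\mathcal S$ and the action sets, but neither $\mathcal P$ nor $\varphi$. After an episode it may compare two final states $f,f'$ that it has reached. It then observes $y\in[-1,1]$ with conditional mean $\varphi(f,f')$. A known utility is the special case $y=\varphi(f,f')$.

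Let $\tilde\pi_m$ be the policy of episode $m$ conditionally on the whole past, including the agent's earlier random draws. Let $\mathbf p_m^{real}$ be the frequencies of the final states over all of the first $m$ episodes. We bound both $L(\tilde\pi_m)$ and $L(\mathbf p^{real}_m)$.

Following Strehl *et al.* [2006], "model-free" refers to using asymptotically less memory than a transition table. We count real numbers and assume exact arithmetic.

### 3.2 SSB FLOW LEARNING

We first fix a number $n$ of *rounds*, each made of two episodes, and a confidence level $\delta\in(0,1)$. For a large absolute constant $C_0$, set
$$\Lambda=C_0\log(2Nn/\delta),\qquad B_0=N\Lambda^5,\qquad B=N\Lambda^7,$$
$$\sigma=B^4,\quad\Theta=B^6,\quad\Gamma=B^7,\quad\lambda=B^8,\quad\varepsilon=\min\{\sqrt{N/n},\,B^{-8}\}.$$

The agent keeps a weight $w(j)$ and a weighted count $W(j)$ for each pair, and a counter $Z(s)$ for each nonfinal state. It also keeps a vector $G\in\mathbb R^{\mathcal S}$ and a sparse matrix $M\succeq\lambda I$. A subscript $t$ denotes a value at the start of round $t$. Write
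$$\alpha_t(j)=1+\Gamma/W_t(j),\qquad\|x\|_t^2=x^\top M_t^{-1}x.$$
Let $e_s$ be the canonical vectors of $\mathbb R^{\mathcal S}$, and put $e_f=0$ for $f\in\mathcal F$.

A nonfinal state, together with its pairs, is *closed* if $Z_t(s)<\Theta$ and *open* otherwise. Put $W_t(s)=Z_t(s)$ for closed $s$, and $W_t(s)=Z_t(s)+\sum_aW_t(s,a)$ for open $s$.

The *table policy* $\hat\pi_t$ always *stops* in a closed state. In an open state it takes action $a$ with probability $W_t(s,a)/W_t(s)$ and stops with probability $Z_t(s)/W_t(s)$. Stopping means finishing the episode with a fixed default policy and recording nothing further. Visits are counted only up to the stop, but the loss always refers to the completed episode.

**Algorithm 1: SSB Flow Learning**

**Data:** $n,\delta$. Initially $w\equiv1$, $W(j)=\sigma$ for all $j$, $Z\equiv0$, $G=0$, $M=\lambda I$.

**For** $t=1,\dots,n$:

1. Start a new *phase*, by setting $k\leftarrow t$, if $t=1$, or $t\ge2k$, or $W_t(j)\ge2W_k(j)$ for some $j$, or a state has opened since the start of round $k$. Let $\pi_t=\hat\pi_k$ and $v_t=-\frac12M_t^{-1}G_t$.
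2. *Reference episode.* Play $\pi_t$. If it reaches a final state $f'$ without stopping, let $Y'_t$ be the weight of its last pair. Otherwise let $Y'_t=0$.
3. *Training episode.* Play $\pi_t$ again, visiting $s_0,\dots,s_\ell$. Let $j_h$ be the pair leading from $s_{h-1}$ to $s_h$, and put
$$\omega_0=1,\quad\omega_h=w_t(j_h),\quad\alpha_h=\alpha_t(j_h),\quad z_h=e_{s_h}-e_{s_{h-1}},$$
$$Y_t=\omega_\ell\mathbf 1\{s_\ell\text{ final}\},\qquad c_t=\omega_\ell\mathbf 1\{s_\ell\text{ closed}\}.$$
4. If $Y_tY'_t>0$, obtain $y$ by comparing $s_\ell$ with $f'$. Otherwise let $y=0$. Set $r_t=\varepsilon(1+Y'_t(y-1))$.
5. Let $V_t$ equal $v_t$ on open states, $1/\Theta$ on closed states and $r_t$ on final states. For $h=1,\dots,\ell$, set
$$\Delta_h=V_t(s_h)-V_t(s_{h-1}),\qquad R_h=\|z_h\|_t^2+\frac1{W_t(j_h)+\Gamma}+\varepsilon^2\mathbf 1\{s_h\text{ final}\},$$
$$x_h=\alpha_h\big(\Lambda^{-2}\Delta_h+4(\Lambda^3-\omega_h)R_h\big),$$
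$$w_{t+1}(j_h)=\max\{1/n,\ \omega_he^{x_h+x_h^2}\},\qquad W_{t+1}(j_h)=W_t(j_h)+\omega_h.$$
6. If $s_\ell$ is closed, add $c_t$ to $Z(s_\ell)$. Add $g_t=e_{s_0}+\sum_h\omega_hz_h-c_te_{s_\ell}$ to $G$. Insert $D_t=\sum_h\omega_hz_hz_h^\top$ into $M$ as described below.

The weight $w(j)$ is the factor by which the agent would like to multiply the frequency of $j$. The table policy imitates the accumulated reweighted visits, much as fictitious play tracks an average. The vector $G$ records how far these visits are from conserving flow, and $v$ is the potential that opposes this imbalance. The term $\Lambda^3R_h$ rewards exploration, and $-\omega_hR_h$ pays for the variance of large weights.

**Storing $M$.** Merge all final states into one ground vertex. Then $D_t$ is the Laplacian of a weighted graph with at most $N$ edges, with the ground row and column deleted. We use the following result [Spielman and Srivastava, 2011; for the high-probability form, Tropp, 2012]. Let $D$ be a Laplacian on at most $N+1$ vertices, and let $\gamma,\delta'\in(0,1)$. Sample $O(\gamma^{-2}N\log(2N/\delta'))$ edges proportionally to weight times effective resistance, and reweight them. With probability at least $1-\delta'$, the resulting Laplacian satisfies $(1-\gamma)D\preceq\tilde D\preceq(1+\gamma)D$.

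We combine this with merge-and-reduce [Bentley and Saxe, 1980], taking $\gamma=1/(10\Lambda)$ and $\delta'=\delta/(2n)$. Each $D_t$ enters at level $0$. Whenever two graphs share a level, their sum $D$ is replaced by $\tilde D/(1-\gamma)$ at the next level, using fresh randomness. The matrix $M$ is $\lambda I$ plus the stored Laplacians.

There are at most $n$ merges and $\Lambda$ levels. A successful merge never decreases $M$, and $((1+\gamma)/(1-\gamma))^\Lambda\le2$. So, with probability at least $1-\delta/2$, for all $t$,
$$M_{t+1}\succeq M_t+D_t,\qquad M_{t+1}\preceq2\Big(\lambda I+\sum_{\tau\le t}D_\tau\Big).\tag{1}$$
The algorithm always stores $O(N\Lambda^4)$ numbers. Conjugate gradients computes $v_t$, the norms $\|z_h\|_t$ and the effective resistances within this space, in time polynomial in $N$ and $\Lambda$.

### 3.3 TOOLS AND INVARIANTS

We write $a\lesssim b$ or $O(b)$ for upper bounds with absolute constants that do not depend on $C_0$. Taking $C_0$ large makes $\Lambda$ exceed any such constant. The first two lemmas are standard [cf. Bercu and Touati, 2008; Hazan *et al.*, 2007].

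**Lemma 1.** *Let $(X_i)$ be bounded and adapted, and let $\mathbb E_i$ denote expectation given the past. Each of the following holds with probability at least $1-2e^{-\beta}$, simultaneously for all partial sums.*

*(a) $|\sum(X_i-\mathbb E_iX_i)|\le\sum(X_i^2+\mathbb E_iX_i^2)+\beta$.*

*(b) If $|X_i|\le1/2$, then $|\sum(X_i-\mathbb E_iX_i)|\le\sum X_i^2+\beta$.*

*(c) If $0\le X_i\le b$, then each of $\sum X_i$ and $\sum\mathbb E_iX_i$ is at most twice the other plus $4b\beta$.*

*Proof.* We have $e^{x-x^2}\le1+x$ for $x\ge-1/2$, and $e^{x-x^2}\le1+x+x^2$ for all $x$. Hence $\exp\sum(X_i-X_i^2-\mathbb E_iX_i-\mathbb E_iX_i^2)$ is a supermartingale. In case (b), the term $\mathbb E_iX_i^2$ may be dropped. Ville's inequality for $\pm X_i$ gives (a) and (b). For (c), apply (b) to $X_i/(2b)$. □

**Lemma 2.** *Let $M_t\succ0$, $M_{t+1}\succeq M_t+D_t$ and $0\preceq D_t\preceq M_t/2$. For any vectors $g_t$, put $G_t=\sum_{\tau<t}g_\tau$ and $v_t=-\frac12M_t^{-1}G_t$. Then*
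$$\sum_{t\le T}\Big(\langle g_t,v_t\rangle+\tfrac12v_t^\top D_tv_t\Big)\le-\tfrac14\|G_{T+1}\|_{T+1}^2+\tfrac12\sum_{t\le T}\|g_t\|_t^2.$$

*Proof.* The function $F_t(v)=\langle G_t,v\rangle+v^\top M_tv$ has minimum $-\frac14\|G_t\|_t^2$, attained at $v_t$. For $v=v_t+d$ we have $v^\top D_tv\ge\frac12v_t^\top D_tv_t-d^\top D_td$. Therefore
$$F_{t+1}(v)\ge\min F_t+\langle g_t,v_t\rangle+\tfrac12v_t^\top D_tv_t+\langle g_t,d\rangle+\tfrac12d^\top M_td.$$
The last two terms sum to at least $-\frac12\|g_t\|_t^2$. Minimize over $v$ and sum over $t$. □

Let $\hat\rho_t(s)$ be the probability that $\hat\pi_t$ visits $s$, and $\rho_t(j)$ the probability that $\pi_t$ visits $j$. Call round $t$ *regular* if:

- **(R1)** $\Psi_t:=\sum_jw_t(j)/\alpha_t(j)\le B_0$;
- **(R2)** $\|v_t\|_\infty\le\Gamma^{-1/2}$;
- **(R3)** $|W_t(s)-t\hat\rho_t(s)|\le(t\hat\rho_t(s)+\Theta)/(4N)$ for all $s\in\mathcal S$.

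Round 1 is regular. We will show by induction that all rounds are.

**The good event.** We apply Lemma 1 in two ways. *By rounds* means conditioning on the start of round $t$, written $\mathbb E_t$. *By steps* means conditioning on everything up to and including the choice of $j_h$. In both cases the increments of round $t$ are multiplied by the indicator that rounds $1,\dots,t$ are regular, which is known when the round starts.

The proofs below use Lemma 1 $O(Nn\Lambda)$ times with $\beta=\Lambda$, which is the default, and $O((3n)^N)$ times with $\beta=N\Lambda$. For large $C_0$, all these inequalities and (1) hold together with probability at least $1-\delta$.

Until the end of Section 3.4 we work on this event and **assume that rounds $1,\dots,T$ are regular**, where $T\le n$. Unlabelled sums run over $t\le T$ and, where $h$ appears, over the steps $1\le h\le\ell$ of round $t$.

**Consequences of regularity.** The definitions, (R1) and (R2) give
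$$\alpha_t(j)\le2B^3,\qquad w_t(j)\le B_0\alpha_t(j),\qquad\sum_jw_t(j)\le2\sigma/\Lambda^2\le\sigma,$$
$$|r_t|\le3\varepsilon\sigma\le\Gamma^{-1/2},\qquad|\Delta_h|\le2\Gamma^{-1/2},\qquad R_h\le3/\Gamma.$$
It follows that
$$\alpha_h|\Lambda^3-\omega_h|R_h\le12/\Lambda^2,\qquad|x_h|\le1/2,\qquad D_t\preceq2\sigma I\preceq M_t/2.\tag{2}$$

Each $W(j)$ starts at $\sigma$ and grows by at most $\sigma$ per round. So each pair contributes $O(\Lambda)$ to $\sum\omega_h/W_t(j_h)$, and there are $O(N\Lambda)$ phases. Also, $Z(s)$ never exceeds $2\Theta$. By (1) and (2),
$$\sum_h\omega_h\|z_h\|_t^2=\operatorname{tr}(M_t^{-1}D_t)\le2\log(\det M_{t+1}/\det M_t).$$
These facts give
$$\sum\frac{\omega_h}{W_t(j_h)}+\sum\omega_h\|z_h\|_t^2\lesssim N\Lambda,\qquad\sum\omega_h(\alpha_h-1)\lesssim N\Gamma\Lambda,\qquad\sum c_t\le2N\Theta.\tag{3}$$

Finally, apply (R3) at the first round $k$ of the phase containing $t$. An open state has $W_k(s)\ge\Theta$. Using the phase rule, every open pair therefore satisfies
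$$\Big|\log\frac{k\rho_t(j)}{W_k(j)}\Big|\le\frac1N,\qquad\frac{W_t(j)}{6t}\le\rho_t(j)\le\frac{6W_t(j)}t.\tag{4}$$
The same application of (R3) shows that $\pi_t$ stops at any given state, open or closed, with probability $O(\Theta/t)$.

### 3.4 CONVERGENCE

Let $\bar z_j$ and $Q_j$ be the expectations of $z_h$ and $z_hz_h^\top$ given $j_h=j$. Put
$$\bar M_t=\lambda I+\sum_j(W_t(j)-\sigma)Q_j.$$

**Lemma 3.** *For $t\le T+1$, the quadratic forms of $M_t$ and $\bar M_t$ are within absolute constant factors of each other. Moreover, for all reals $(b_j)$,*
$$\Big\|\sum_jb_j\bar z_j\Big\|_t^2\lesssim\sum_j\frac{b_j^2}{W_t(j)+\Gamma}.\tag{5}$$

*Proof.* Take a $1/n$-net of the unit sphere with at most $(3n)^N$ points. For each $u$ in the net, apply Lemma 1(c) by steps to $\omega_h\langle u,z_h\rangle^2\le2\sigma$, with $\beta=N\Lambda$. At $u$, the forms of $\sum_{\tau<t}D_\tau$ and $\bar M_t-\lambda I$ are then each at most twice the other plus $8\sigma N\Lambda$. Both matrices have norm at most $2n\sigma$, so passing to all unit vectors adds $O(\sigma)$. These additive terms are at most $\lambda$, and (1) gives the first claim.

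Next, $\bar z_j\bar z_j^\top\preceq Q_j\preceq2I$ and $2N(\sigma+\Gamma)\le\lambda$. Hence $\sum_j(W_t(j)+\Gamma)\bar z_j\bar z_j^\top\preceq\bar M_t$. The Cauchy–Schwarz inequality gives (5). □

Define the reweighted outcome vector and its mass by
$$\mathbf p_t(f)=\mathbb E_t[Y_t\mathbf 1\{s_\ell=f\}],\qquad\mu_t=\mathbb E_tY_t.$$
The two episodes of a round are conditionally independent and identically distributed. So, given that the training episode ends in $f$, the mean of $r_t$ is
$$\bar r_t(f)=\varepsilon\big(\varphi(f,\mathbf p_t)+1-\mu_t\big)\le\varepsilon.$$
The next lemma shows that the values at the initial state are optimistic in total.

**Lemma 4.** *For every $q\in\Pi_s$, $\ \sum V_t(s_0)\ge\varepsilon\sum\big(\varphi(q,\mathbf p_t)+1-\mu_t\big)$.*

*Proof.* Let $\bar V_t$ be $V_t$ with $\bar r_t(f)$ in place of $r_t$ at each final state $f$. For $j=(s,a)$ and any $t\le T$, put
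$$\bar\Delta_t(j)=\sum_{s'}\mathcal P(s'|j)\bar V_t(s')-\bar V_t(s).$$
Likewise, let $\bar R_t(j)$ be the expression defining $R_h$, with $j_h=j$, averaged over the next state. It is nonincreasing in $t$ and lies between $1/(W_t(j)+\Gamma)$ and $3/\Gamma$.

We first show that if $j$ is open in round $t_1\le T$, then
$$\sum_{t=t_1}^T\bar\Delta_t(j)\le\frac{t_1-1}{2N\Theta}.\tag{6}$$
Drop $j$ from the notation. Set $\mathsf R=\sum_{t=1}^T\bar R_t$, $\theta_t=1/(\alpha_t\rho_t)$ and $\theta^*=\max_{t_1\le t\le T}\theta_t$. By (4),
$$\theta_t\le6t/(W_t+\Gamma)\le6t\bar R_t\le6\mathsf R.$$

Let $x^{(t)}$ equal $x_h$ if $j=j_h$ in round $t$, and $0$ if the training episode misses $j$. Then
$$\mathbb E_t[\theta_tx^{(t)}]=\Lambda^{-2}\bar\Delta_t+4(\Lambda^3-w_t)\bar R_t.$$
Apply Lemma 1(b) by rounds, starting from $t_1$, to $\theta_tx^{(t)}\mathbf 1\{\theta_t\le U\}/U$. Do this for every $j$, every $t_1$, and each of the $O(\Lambda)$ powers of two $U$ in $[1/(2B^3),12n]$. Choosing $U\in[\theta^*,2\theta^*]$ and using the update of $w$, we get
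$$\sum_{t=t_1}^T\big(\Lambda^{-2}\bar\Delta_t+4(\Lambda^3-w_t)\bar R_t\big)\le\sum_{t=t_1}^T\theta_t\log\frac{w_{t+1}}{w_t}+2\theta^*\Lambda.\tag{7}$$

By (4), $\log\theta_t$ equals $\log k-\log W_k-\log\alpha_t$ plus an error of size at most $1/N$ that is constant within each phase. The three main terms are monotone in $t$, with range $O(\Lambda)$, and there are $O(N\Lambda)$ phases. So $\log\theta_t$ has total variation $O(\Lambda)$, and $\theta_t$ has total variation $O(\Lambda\theta^*)$. Since $1/n\le w_t\le3\sigma$ for $t\le T+1$, summation by parts bounds the right side of (7) by $O(\Lambda^2\mathsf R)$.

For the penalty term, (4) and Lemma 1(c) by rounds give, for each $t\le T$,
$$\sum_{\tau=t_1}^tw_\tau\le6t\sum_{\tau=t_1}^t\frac{\rho_\tau w_\tau}{W_\tau}\lesssim t\Lambda,$$
because the realized sum of $w_\tau/W_\tau$ over the visits to $j$ is $O(\Lambda)$. As $\bar R_t$ is nonincreasing, summation by parts yields $\sum_{t=t_1}^Tw_t\bar R_t\lesssim\Lambda\mathsf R$. Thus (7) implies
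$$\Lambda^{-2}\sum_{t=t_1}^T\bar\Delta_t+4\Lambda^3\sum_{t=t_1}^T\bar R_t\le O(\Lambda^2\mathsf R)\le4\Lambda^3\mathsf R.$$
Hence $\sum_{t=t_1}^T\bar\Delta_t\le12\Lambda^5(t_1-1)/\Gamma$. Since $\Gamma=N\Lambda^7\Theta$, this proves (6).

Now fix the run of the algorithm, and draw an independent complete episode $s_0,j_1,s_1,\dots,s_\ell$ of $q$. Let $t_h$ be the first round in which $s_0,\dots,s_{h-1}$ are all open, capped at $T+1$. For each $t\le T$, telescoping up to the first closed or final state gives
$$V_t(s_0)+\sum_{h:\,t_h\le t}\big(\bar V_t(s_h)-\bar V_t(s_{h-1})\big)\ge\bar r_t(s_\ell)+\frac{\mathbf 1\{t<t_\ell\}}{2\Theta},$$
where we used $\bar r_t\le\varepsilon\le1/(2\Theta)$.

Sum over $t$ and average over the episode of $q$. Since $t_h$ is determined before $s_h$ is drawn, each difference may be replaced by $\bar\Delta_t(j_h)$. By (6), $t_h\le t_\ell$ and $\ell\le N$, these terms total at most $(t_\ell-1)/(2\Theta)$. This cancels the last term on the right and leaves the claim. □

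Define the transition noise and the accumulated outcome vector by
$$\xi_t=\sum_h\omega_h(z_h-\bar z_{j_h}),\qquad\Xi=\sum\xi_t,\qquad\hat{\mathbf p}(f)=\sum_j(W_{T+1}(j)-\sigma)\mathcal P(f|j).$$
Put $\mathsf E=\|G_{T+1}\|_{T+1}^2+\|\Xi\|_{T+1}^2$.

**Lemma 5.** *For every $q\in\Pi_s$, $\ \Lambda^2\Psi_{T+1}+\varepsilon\varphi(q,\hat{\mathbf p})+\mathsf E/4\lesssim N\Lambda^6$.*

*Proof.* All error terms will be absorbed by the three nonnegative quantities
$$\mathsf P=\sum\omega_h^2R_h,\qquad\mathsf A=\varepsilon\sum(\mu_t-1)^2,\qquad\mathsf D=\sum v_t^\top D_tv_t.$$

*Step 1: rewards.* Let $\chi_t=\mathbb E_tY_t^2\le\sigma\mu_t$. Independence of the two episodes gives $\mathbb E_t[Y_tr_t^2]\le\varepsilon^2\mu_t(2+8\chi_t)$. This is $O(\varepsilon^2(1+\chi_t))$ if $\mu_t\le2$, and $O(\varepsilon^2\sigma(\mu_t-1)^2)$ otherwise.

Apply Lemma 1(c) by rounds to $Y_tr_t^2$, $\varepsilon^2Y_t^2$ and $\varepsilon^2Y_t$, which all lie in $[0,1]$. Using $\varepsilon^2\sum Y_t^2\le\mathsf P$, $\varepsilon^2n\le N$ and $\mu_t\le2+(\mu_t-1)^2$, we obtain
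$$\sum Y_tr_t^2\lesssim N\Lambda+\mathsf P+\varepsilon\sigma\mathsf A,\qquad\varepsilon^2\sum Y_t\lesssim N\Lambda+\varepsilon\mathsf A.\tag{8}$$

Skew-symmetry gives $\varphi(\mathbf p_t,\mathbf p_t)=0$, so $\mathbb E_t[Y_tr_t]=\varepsilon\mu_t(1-\mu_t)$. Since $|Y_tr_t|\le3$, Lemma 1(b) applies to $Y_tr_t/B_0$. From $\omega_h\le B_0\alpha_h$, $r_t^2\le1/\Gamma$ and (3), we have $\sum Y_t^2r_t^2/B_0\le\sum Y_tr_t^2+O(N\Lambda)$. Therefore
$$\sum Y_tr_t\le\varepsilon\sum\mu_t(1-\mu_t)+O(N\Lambda^6+\mathsf P+\varepsilon\sigma\mathsf A).\tag{9}$$

*Step 2: flow imbalances.* We claim that
$$\sum\|\xi_t\|_t^2+\sum\|g_t\|_t^2\lesssim\mathsf P+N\Lambda.\tag{10}$$
Write $g_t=\xi_t+\sum_h\omega_h\bar z_{j_h}+e_{s_0}-c_te_{s_\ell}$ and bound the four terms separately.

- The summands of $\xi_t$ are martingale differences, so $\mathbb E_t\|\xi_t\|_t^2\le\mathbb E_t\sum_h\omega_h^2\|z_h\|_t^2$. Both random variables are at most $8\sigma^2/\lambda=8$. Two uses of Lemma 1(c) give $\sum\|\xi_t\|_t^2\lesssim\mathsf P+\Lambda$.
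- The pairs of an episode are distinct, so (5) bounds the total for the second term by $O(\mathsf P)$.
- By flow conservation under $\pi_t$, $e_{s_0}$ equals $-\sum_j\rho_t(j)\bar z_j$ plus the vector of stopping probabilities. By (4) and (5), the first vector has squared norm $O(N/t)$. The second has squared norm $O(\min\{1,N\Theta/t\}^2/\lambda)$. The total over $t$ is $O(N\Lambda)$.
- By $\omega_h\le B_0\alpha_h$ and (3), $\sum c_t^2/\lambda\lesssim B_0(N\Theta+N\Gamma\Lambda)/\lambda\lesssim N$.

This proves (10).

*Step 3: values.* The definitions give the identity
$$V_t(s_0)+\sum_h\omega_h\Delta_h=\langle g_t,v_t\rangle+c_t/\Theta+Y_tr_t.$$
Sum it over $t$ and use Lemmas 2 and 4 with (3), (9) and (10). Since $\mu(1-\mu)-(1-\mu)=-(\mu-1)^2$, we get
$$\sum\omega_h\Delta_h\le-\varepsilon\sum\varphi(q,\mathbf p_t)-\mathsf A-\tfrac12\mathsf D-\tfrac14\|G_{T+1}\|_{T+1}^2+O(N\Lambda^6+\mathsf P+\varepsilon\sigma\mathsf A).\tag{11}$$

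*Step 4: weights.* As $|x_h|\le1/2$, the new weight of $j_h$ is at most $\omega_h(1+x_h+4x_h^2)+1/n$, and also at most $3\omega_h$. The value $1/\alpha(j_h)$ increases by at most $\omega_h/(W_t(j_h)+\Gamma)\le\omega_hR_h$. So this visit increases $\Psi$ by at most
$$\omega_h(x_h+4x_h^2)/\alpha_h+1/n+3\omega_h^2R_h.$$
By (2),
$$4\omega_hx_h^2/\alpha_h\le8\Lambda^{-4}\omega_h\alpha_h\Delta_h^2+\tfrac12\omega_h(\Lambda^3+\omega_h)R_h.$$
Summing, using $\Psi_1\le N$, and multiplying by $\Lambda^2$ gives
$$\Lambda^2\big(\Psi_{T+1}+\tfrac12\mathsf P\big)\le2N\Lambda^2+\sum\omega_h\Delta_h+8\Lambda^{-2}\sum\omega_h\alpha_h\Delta_h^2+5\Lambda^5\sum\omega_hR_h.\tag{12}$$

We have $\Delta_h=\langle v_t,z_h\rangle$ if $s_h$ is open, and $\Delta_h=\langle v_t,z_h\rangle+r_t$ if $s_h$ is final. In all cases $\Delta_h^2\le4/\Gamma$. Hence (3) and (8) give
$$\sum\omega_h\alpha_h\Delta_h^2\lesssim\mathsf D+N\Lambda+\mathsf P+\varepsilon\sigma\mathsf A,\qquad\sum\omega_hR_h\lesssim N\Lambda+\varepsilon\mathsf A.$$
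Insert these bounds and (11) into (12). The errors $O(\Lambda^{-2}\mathsf D)$, $O(\varepsilon(\sigma+\Lambda^5)\mathsf A)$ and $O(\mathsf P)$ are at most $\mathsf D/2$, $\mathsf A$ and $\Lambda^2\mathsf P/4$ respectively. What remains is
$$\Lambda^2\Psi_{T+1}+\tfrac14\Lambda^2\mathsf P+\varepsilon\sum\varphi(q,\mathbf p_t)+\tfrac14\|G_{T+1}\|_{T+1}^2\lesssim N\Lambda^6.\tag{13}$$

*Step 5: transition noise.* We use an auxiliary sequence, as in Nemirovski *et al.* [2009]. Put
$$D'_t=\sum_h\omega_h\alpha_h(z_hz_h^\top+Q_{j_h}),\qquad M'_t=M_t+\sum_{\tau<t}D'_\tau,\qquad v'_t=\tfrac12(M'_t)^{-1}\sum_{\tau<t}\xi_\tau.$$
Then $D'_t\preceq8B^7I\preceq M'_t/2$. By (1), (3) and Lemma 3, $M_t\preceq M'_t\preceq O(1)M_t$. Lemma 2, applied to these matrices and the vectors $-\xi_t$, gives
$$\tfrac14\Xi^\top(M'_{T+1})^{-1}\Xi\le\sum\big(\langle\xi_t,v'_t\rangle-\tfrac12v_t'^\top D'_tv'_t\big)+\tfrac12\sum\|\xi_t\|_t^2.$$
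Apply Lemma 1(a) by steps to $\omega_h\langle v'_t,z_h\rangle/(2B_0)$. Since $\omega_h\le B_0\alpha_h$, the first sum on the right is at most $2B_0\Lambda$. With (10), this gives
$$\|\Xi\|_{T+1}^2\lesssim N\Lambda^6+\mathsf P.\tag{14}$$

Finally, apply Lemma 1(b) to the sum of the terms $\varepsilon Y_t\varphi(q,s_\ell)$, taken to be zero when $Y_t=0$. Do so for each $q\in\Pi_s$ with $\beta=N\Lambda$, once by rounds and once by steps. The conditional means sum to $\varepsilon\sum\varphi(q,\mathbf p_t)$ in the first case and to $\varepsilon\varphi(q,\hat{\mathbf p})$ in the second. In both cases the squared increments sum to at most $\mathsf P$. Thus
$$\varepsilon\varphi(q,\hat{\mathbf p})\le\varepsilon\sum\varphi(q,\mathbf p_t)+2\mathsf P+2N\Lambda.\tag{15}$$
Combine (13)–(15), and absorb the terms $O(\mathsf P)$ in $\Lambda^2\mathsf P/4$. □

We can now close the induction and bound the loss.

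**Theorem 1.** *With probability at least $1-\delta$, Algorithm 1 satisfies, for all $t\le n$,*
$$L(\pi_t)\le\frac B{\varepsilon t}\le\frac{\Lambda^7\sqrt{Nn}+N^9\Lambda^{63}}t.$$

*Proof.* Assume that rounds $1,\dots,T$ are regular, and drop the subscript $T+1$ from $\hat\pi,\hat\rho,W,Z,G,M,\Psi,v$. Put
$$\nu(s)=(T+1)\hat\rho(s)+\Theta,\qquad\kappa=\max_s\frac{|W(s)-(T+1)\hat\rho(s)|}{\nu(s)}.$$
Then $\kappa$ is finite and $W(s)\le(1+\kappa)\nu(s)$. By construction,
$$G-\Xi=Te_{s_0}+\sum_j(W(j)-\sigma)\bar z_j-\sum_sZ(s)e_s.$$

We test this vector against functions $\psi:\mathcal S\cup\mathcal F\to[-1,1]$, which are restricted to $\mathcal S$ in vector expressions. Define
$$\mathcal T\psi(s)=\sum_{a,s'}\hat\pi(a|s)\mathcal P(s'|s,a)\psi(s'),\qquad\mathcal E_\psi(s)=\sum_a\hat\pi(a|s)\,\psi^\top Q_{(s,a)}\psi\le4.$$
Stopping contributes nothing to these sums. Replacing $W(j)-\sigma$ by $W(j)$ on the open pairs gives
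$$\Big|\langle G-\Xi,\psi\rangle-T\psi(s_0)+\sum_f\hat{\mathbf p}(f)\psi(f)-\sum_sW(s)(\mathcal T\psi-\psi)(s)\Big|\le2N\sigma.\tag{16}$$
Lemma 3 gives
$$\psi^\top M\psi\lesssim\lambda N+(1+\kappa)\sum_s\nu(s)\mathcal E_\psi(s).\tag{17}$$

*First test: a value function.* Let $q$ be a best response to $\hat\pi$. Let $\psi(s)$ be the expectation of $\varphi(f,q)$, where $f$ is the final state reached by $\hat\pi$ started at $s$. Then $\psi(s_0)=-L(\hat\pi)$ and $\psi(f)=-\varphi(q,f)$. Only stopping separates $\mathcal T\psi$ from $\psi$, so $W(s)|\mathcal T\psi-\psi|(s)\le Z(s)\le2\Theta$. Hence (16) gives
$$TL(\hat\pi)\le\varphi(q,\hat{\mathbf p})+|\langle G-\Xi,\psi\rangle|+O(N\Theta).$$

Along an episode of $\hat\pi$, the conditional expectation of $\varphi(f,q)$ is a martingale in $[-1,1]$. Its squared increments have expected sum at most $1$. Replacing its value at the final state by $0$ changes one increment by at most $1$. Therefore $\sum_s\hat\rho(s)\mathcal E_\psi(s)\le4$, and (17) yields
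$$\varepsilon^2\psi^\top M\psi\lesssim\varepsilon^2(1+\kappa)(\lambda N+n)\lesssim(1+\kappa)N.$$
Also, $\varepsilon|\langle G-\Xi,\psi\rangle|\le\mathsf E/8+4\varepsilon^2\psi^\top M\psi$. Lemma 5 now gives
$$\Lambda^2\Psi+\varepsilon TL(\hat\pi)+\mathsf E/8\lesssim(1+\kappa)N\Lambda^6.\tag{18}$$
All three terms on the left are nonnegative.

*Second test: a hitting probability.* Fix $s\in\mathcal S$. Let $\psi(s')$ be the probability that $\hat\pi$ started at $s'$ visits $s$, with $\psi=0$ on $\mathcal F$. Since $s$ cannot be revisited, $\mathcal T\psi-\psi$ equals $-1$ at $s$ and $0$ elsewhere. Moreover, $\mathcal E_\psi\le\mathcal T\psi+\psi\le2\psi$, and the Markov property gives $\hat\rho(s')\psi(s')\le\hat\rho(s)$. So (17) gives $\psi^\top M\psi\lesssim(1+\kappa)N(\lambda+\nu(s))$.

By (16), (18) and the Cauchy–Schwarz inequality,
$$|W(s)-(T+1)\hat\rho(s)|\lesssim N\sigma+(1+\kappa)N\Lambda^3\sqrt{\lambda+\nu(s)}.$$
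Divide by $\nu(s)\ge\Theta$ and maximize over $s$. This gives
$$\kappa\lesssim(1+\kappa)\frac{N\Lambda^3}{B^2}=\frac{1+\kappa}{N\Lambda^{11}}.$$
Hence $\kappa\le1/(4N)$, which is (R3) for round $T+1$.

Returning to (18), we get $\Psi\lesssim N\Lambda^4$, which implies (R1). We also get $\lambda\|v\|_\infty^2\le v^\top Mv\le\mathsf E/4\lesssim N\Lambda^6$, which implies (R2). So round $T+1$ is regular, and by induction all rounds are.

Inequality (18) now shows that $(k-1)L(\hat\pi_k)\lesssim N\Lambda^6/\varepsilon$ for all $k\le n$. Since $\pi_t=\hat\pi_k$ with $t<2k$, we conclude that $tL(\pi_t)\le2+O(N\Lambda^6/\varepsilon)\le B/\varepsilon$. □

### 3.5 HANDLING RESTARTS

To learn indefinitely, we restart Algorithm 1 with larger budgets. The early policies of a new run may be poor, so they are played only occasionally.

**Algorithm 2: Anytime SSB Flow Learning**

**Data:** $\delta$ and an arbitrary policy $\pi^{old}$.

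**For** stages $i=1,2,\dots$:

1. Start a fresh copy of Algorithm 1 with $n_i=2^i$ and $\delta_i=\delta4^{-i}$.
2. While the copy is in round $t$, play the mixed policy $(\pi_t\,|\,t/n_i,\ \pi^{old}\,|\,1-t/n_i)$ in each episode. Pass to the copy only the episodes in which $\pi_t$ is drawn.
3. When the copy finishes, set $\pi^{old}\leftarrow\pi_{n_i}$ and discard the rest of its memory.

**Theorem 2.** *Let $\iota_m=\log(2Nm/\delta)$. There is an absolute constant $C$ such that, with probability at least $1-\delta$, Algorithm 2 satisfies, for all $m\ge1$,*
$$\max\big\{L(\tilde\pi_m),\ |L(\mathbf p_m^{real})|\big\}\le C\Big(\iota_m^8\sqrt{\frac Nm}+\iota_m^{66}\,\frac{N^9}m\Big).$$
*Both losses tend to $0$ almost surely. In episode $m$ the algorithm stores $O(N\iota_m^4)$ numbers, requests at most one comparison, and takes time polynomial in $N$ and $\iota_m$.*

*Proof.* Constants may now depend on the fixed value of $C_0$. Let $\Lambda_i$ and $b_i$ be the values of $\Lambda$ and $B/\varepsilon$ in stage $i$. Both increase with $i$. If episode $m$ belongs to stage $i$, then $n_i\le2m$, so $\Lambda_i\lesssim\iota_m$. The resource bounds follow from Section 3.2.

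Suppose that the conclusion of Theorem 1 holds in stages $i-1$ and $i$. By convexity of $L$,
$$L(\tilde\pi_m)\le\frac t{n_i}\cdot\frac{b_i}t+\frac{b_{i-1}}{n_{i-1}}\le\frac{3b_i}{n_i}.$$
For $i=1$ the final bound is trivial.

Each of the two waiting times in round $t$ is geometric with parameter $t/n_i$. It exceeds $\lceil\Lambda_in_i/t\rceil$ with probability at most $e^{-\Lambda_i}$. So stage $i$ lasts $O(n_i\Lambda_i^2)$ episodes with probability at least $1-\delta_i$.

Both events hold in all stages with probability at least $1-2\delta/3$. In that case $m\lesssim n_i\Lambda_i^2$, and therefore
$$L(\tilde\pi_m)\lesssim\iota_m^8\sqrt{N/m}+\iota_m^{65}N^9/m.\tag{19}$$

Let $\bar\pi_m$ be the uniform mixture of $\tilde\pi_1,\dots,\tilde\pi_m$. For each $q\in\Pi_s$, the quantity $m\big(\varphi(q,\mathbf p_m^{real})-\varphi(q,\bar\pi_m)\big)$ is a martingale with increments bounded by $2$. Apply Azuma's inequality with a union bound over $\Pi_s$, allowing failure probability $\delta/(6m^2)$ at time $m$. With probability at least $1-\delta/3$, for all $m$,
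$$|L(\mathbf p_m^{real})-L(\bar\pi_m)|\lesssim\sqrt{(N+\iota_m)/m}.\tag{20}$$
By convexity, $L(\bar\pi_m)$ lies between $0$ and the average of $L(\tilde\pi_1),\dots,L(\tilde\pi_m)$. Averaging (19) completes the proof of the bound.

All the failure probabilities above are summable, and every stage ends almost surely. By the Borel–Cantelli lemma, almost surely only finitely many of these events fail. Then (19) and (20) hold for all sufficiently large $m$, so both losses tend to $0$. □

## 4 OPTIMALITY OF THE RATE

The matching lower bound follows from a classical result. For $m\ge N\ge2$, every algorithm has expected regret at least $c\sqrt{Nm}$ on some $N$-armed Bernoulli bandit, where $c>0$ is an absolute constant [Auer *et al.*, 2002].

Consider one nonfinal state with $N$ actions, and two final states with $\varphi(\mathrm{win},\mathrm{lose})=1$. Then $L(\mathbf p)$ is the best winning probability minus $\mathbf p(\mathrm{win})$. So every algorithm, on some such instance, has
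$$\mathbb E\,L(\mathbf p_m^{real})=\frac1m\sum_{i\le m}\mathbb E\,L(\tilde\pi_i)\ge c\sqrt{N/m}.$$
This holds even if $\varphi$ is known and memory is unlimited. As a function of $N$ and $m$, the leading term of Theorem 2 can therefore be improved only by logarithmic factors, for either loss.

## 5 CONCLUSION

A model-free agent can learn an SSB-optimal policy from comparisons at the minimax rate, while being correspondingly close to optimal in every episode. This replaces the asymptotic $\epsilon$-optimality of Gilbert *et al.* [2016] by a finite-time guarantee with vanishing loss.

The result concerns a new algorithm and gives no rate for SSB Q-learning itself. The parameters were chosen to keep the proof short and are not practical: the leading term dominates only when $m$ exceeds about $N^{17}$. Reducing this threshold, and allowing episodes of unbounded length, remain open.

## References

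[Auer *et al.*, 2002] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1), 2002.

[Bentley and Saxe, 1980] J. Bentley and J. Saxe. Decomposable searching problems I: static-to-dynamic transformation. *Journal of Algorithms*, 1(4), 1980.

[Bercu and Touati, 2008] B. Bercu and A. Touati. Exponential inequalities for self-normalized martingales with applications. *Annals of Applied Probability*, 18(5), 2008.

[Brafman and Tennenholtz, 2002] R. Brafman and M. Tennenholtz. R-max: a general polynomial time algorithm for near-optimal reinforcement learning. *JMLR*, 3, 2002.

[Cai *et al.*, 2025] Y. Cai, H. Luo, C.-Y. Wei, and W. Zheng. From average-iterate to last-iterate convergence in games: a reduction and its applications. 2025.

[Colaço Carr *et al.*, 2026] J. Colaço Carr, P. Panangaden, D. Precup, and B. Van Roy. Reinforcement learning with pairwise preferences in long-term decision problems. arXiv:2606.00367, 2026.

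[Dudík *et al.*, 2015] M. Dudík, K. Hofmann, R. Schapire, A. Slivkins, and M. Zoghi. Contextual dueling bandits. In *COLT*, 2015.

[Fishburn, 1984] P. Fishburn. SSB utility theory: an economic perspective. *Mathematical Social Sciences*, 8(1), 1984.

[Gabbianelli *et al.*, 2023] G. Gabbianelli, G. Neu, N. Okolo, and M. Papini. Offline primal-dual reinforcement learning for linear MDPs. arXiv:2305.12944, 2023.

[Gilbert *et al.*, 2015] H. Gilbert, O. Spanjaard, P. Viappiani, and P. Weng. Solving MDPs with skew symmetric bilinear utility functions. In *IJCAI*, 2015.

[Gilbert *et al.*, 2016] H. Gilbert, B. Zanuttini, P. Viappiani, P. Weng, and E. Nicart. Model-free reinforcement learning with skew-symmetric bilinear utilities. In *UAI*, 2016.

[Hait *et al.*, 2026] S. Hait, P. Li, H. Luo, and M. Zhang. Near-optimal last-iterate convergence for zero-sum games with bandit feedback and opponent actions. arXiv:2605.09363, 2026.

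[Hazan *et al.*, 2007] E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69, 2007.

[Jaksch *et al.*, 2010] T. Jaksch, R. Ortner, and P. Auer. Near-optimal regret bounds for reinforcement learning. *JMLR*, 11, 2010.

[Levy *et al.*, 2026] O. Levy, A. Rosenberg, A. Cohen, and Y. Mansour. Improved regret in adversarial MDPs via model-free self-normalized policy optimization. arXiv:2611.36067, 2026.

[Li and Tsuchiya, 2026] M. Li and T. Tsuchiya. Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511, 2026.

[Liu *et al.*, 2024] J. Liu, Y. Li, R. Wang, and L. F. Yang. Uniform last-iterate guarantee for bandits and reinforcement learning. arXiv:2402.12711, 2024.

[Nachum *et al.*, 2019] O. Nachum, Y. Chow, B. Dai, and L. Li. DualDICE: behavior-agnostic estimation of discounted stationary distribution corrections. In *NeurIPS*, 2019.

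[Nemirovski *et al.*, 2009] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 19(4), 2009.

[Spielman and Srivastava, 2011] D. Spielman and N. Srivastava. Graph sparsification by effective resistances. *SIAM Journal on Computing*, 40(6), 2011.

[Strehl *et al.*, 2006] A. Strehl, L. Li, E. Wiewiora, J. Langford, and M. Littman. PAC model-free reinforcement learning. In *ICML*, 2006.

[Swamy *et al.*, 2024] G. Swamy, C. Dann, R. Kidambi, Z. S. Wu, and A. Agarwal. A minimaximalist approach to reinforcement learning from human feedback. arXiv:2401.04056, 2024.

[Tropp, 2012] J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12(4), 2012.

[Wang *et al.*, 2023] Y. Wang, Q. Liu, and C. Jin. Is RLHF more difficult than standard RL? arXiv:2306.14111, 2023.

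[M. Zhang, 2026] M. Zhang. B²OMD: near-optimal regret guarantee for adversarial MDPs with unknown transitions and bandit feedback. arXiv:2611.38473, 2026.

[Y. Zhang, 2026] Y. Zhang. Minimax last-iterate convergence in matrix games with observed actions. arXiv:2609.34656, 2026.
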